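# Doubly Robust Emulation of Unconfounded Samples for Covariate-Specific Treatment Effects with High-dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-specific treatment effects (CSTEs) are usually estimated by regressing a pseudo-outcome on selected covariates. With high-dimensional confounders and one misspecified working model, validity has had to be established separately for each regression method. We ask when the data can instead be converted into a sample that is close in total variation to an unconfounded regression sample, with bounded responses and the CSTE as regression function. Estimators, confidence bands and tests for such samples then become doubly robust all at once.

We assume a bounded outcome, overlap, and $p\ge n$ bounded, well-conditioned, conditionally sub-Gaussian regressors. Either the propensity score model or the outcome models are correct, with at most $s$ nonzero coefficients. Put $L=s\log p=o(n)$. For $K$ subpopulations of comparable size, $n$ observations can emulate $N=o(N^*)$ unconfounded ones, where
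$$\frac1{N^*}=\frac1n+\frac{L^2}{n^2}+\frac Ln\min\Big\{1,\frac{\sqrt{KL}}n\Big\}.$$
For logistic outcome models and $p\ge n^4$, no method can emulate $N\gg N^*$. For a $\nu$-Hölder CSTE of a uniform covariate in $d$ dimensions, the corresponding $N^*$ is of order $n$ exactly when $L\lesssim\min\{n^{1/2},n^{2/3-d/(6\nu)}\}$. In this setting we also find the minimax rate for testing homogeneity. A weaker transfer theorem covers additive and single-index models. The optimal conversion uses the bound $s$, and we do not give a polynomial-time algorithm for it.

## 1 Introduction

The effect of a treatment often varies across subpopulations. Let $Y$ be an outcome, $T$ a binary treatment, $(Y^0,Y^1)$ the potential outcomes, and $Z$ the covariates that define the subpopulations. The covariate-specific treatment effect (CSTE) is $\tau(z)=E(Y^1-Y^0\mid Z=z)$. In an observational study it is identified after adjustment for further covariates $V$, which may be high-dimensional. The adjustment relies on a propensity score (PS) model and outcome regression (OR) models, and either may be wrong.

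Wu, Tan, Hu and Zhou (2021), building on Tan (2020), represented $\tau$ by a fixed set of basis functions. Their confidence intervals are valid under a correct PS model. They are doubly robust when $Z$ is discrete and the OR model is linear. The authors asked for doubly robust intervals with continuous $Z$, for nonparametric curves with data-driven bases, and for additive and single-index models.

These questions share a goal. An analyst would like to remove confounding once, under either working model, and then study $\tau$ by any regression method. We formalize this goal through the deficiency of Le Cam (1964). The task is to turn $n$ confounded observations into $N$ pairs that no test can distinguish from an independent sample with regression function exactly $\tau$.

Our main result gives the order of the largest such $N$, under the conditions of Section 4.2. The upper and lower bounds match without logarithmic factors. The wrong model needs neither a sparse limit nor any approximation property.

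For a Lipschitz curve in one covariate, every $N=o(n)$ is attainable when $s\log p=O(\sqrt n)$. This is the sparsity order already needed for root-$n$ estimation of a single average effect. For rougher curves, or many subpopulations, double robustness has an additional cost that is absent when both models are correct. The same cost appears in the minimax rate for testing homogeneity. To our knowledge, such a comparison of experiments has not been obtained before under model misspecification.

Section 2 gives the setup and reviews earlier work. Section 3 describes the method, Section 4 gives the theory, and Section 5 discusses limitations. Proofs are in the supplementary material at the end.

## 2 Background

### 2.1 Setup

We observe $n$ independent copies of $O=(Y,T,X)\sim P$, where $X=(Z,V)$. Let $\pi^*(X)=P(T=1\mid X)$ and $m_t^*(X)=E(Y\mid T=t,X)$. Under consistency, unconfoundedness and overlap,
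$$\tau(z)=E\{m_1^*(X)-m_0^*(X)\mid Z=z\}.$$
For regressors $f=f(X)\in\mathbb R^p$ and an inverse link $\psi$, the working models are
$$\pi(X)=\operatorname{expit}(\gamma^\top f),\qquad m_t(X)=\psi(\alpha_t^\top f),\quad t=0,1.$$
Let $s\ge1$ be a given bound on the sparsity of the correct model, and put
$$L=s\log p,\qquad \epsilon^2=L/n.$$
Fix constants $0<c_0\le1/4$ and $C_0\ge8$. We consider two types of $Z$.

* **(D)** $Z$ takes $K$ values, with probabilities in $[c_0/K,C_0/K]$. The function $\tau$ is unrestricted, and $K$ may exceed $n$.
* **(C)** $Z$ is uniform on $[0,1]^d$, and $\tau$ lies in the Hölder ball with exponent $\nu>0$ and radius $C_0$.

Let $M\ge2$ be a sufficiently large constant. An *unconfounded sample* consists of $N$ independent copies of $(Z,B)$, where $Z$ has its law under $P$ and
$$B\in\{-M,M\},\qquad E(B\mid Z)=\tau(Z).$$
Its law $Q_P^N$ depends only on $\tau$ and the law of $Z$. A balanced randomized trial yields such a sample by random rounding of $(2T-1)(2Y-1)$. For a class $\mathcal P$ of laws, the deficiency is
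$$\operatorname{def}(n,N)=\inf_{\mathcal K}\sup_{P\in\mathcal P}\operatorname{TV}(\mathcal KP^n,Q_P^N),$$
where $\mathcal K$ ranges over all randomized transformations of the data.

Define the effective sample size $N^*$ by
$$\frac1{N^*}=\frac1n+\epsilon^4+r^2,\qquad
r^2=\begin{cases}\epsilon^2\min\{1,\sqrt{KL}/n\}&\text{in (D)},\\[2pt]
\min\{\epsilon^2,(L^{3/2}/n^2)^{4\nu/(4\nu+d)}\}&\text{in (C)}.\end{cases}\tag{1}$$
For functions of $Z$, $\|\cdot\|$ denotes the $L_2$ norm. Constants $c,C$ may change between lines and depend only on the fixed quantities in the setup.

### 2.2 Existing estimators

Most methods start from the augmented inverse probability weighted pseudo-outcome
$$\varphi=m_1-m_0+\frac{T(Y-m_1)}{\pi}-\frac{(1-T)(Y-m_0)}{1-\pi}.\tag{2}$$
It satisfies
$$E(\varphi\mid X)=m_1^*-m_0^*+(\pi^*-\pi)\Big\{\frac{m_1^*-m_1}{\pi}+\frac{m_0^*-m_0}{1-\pi}\Big\}.\tag{3}$$
Semenova and Chernozhukov (2021) and Fan et al. (2022) regress $\varphi$ on $Z$ by series and kernel methods. Kennedy (2023) and Foster and Syrgkanis (2023) allow general second-stage learners. Their second-order remainders require consistent estimation of both nuisance functions. Kennedy et al. (2024) give minimax rates when $Z=X$ and the nuisance functions are smooth.

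The closest work is Baybutt and Navjeevan (2023). They obtain doubly robust pointwise and uniform inference for a series estimator by fitting a pair of calibrated models for each basis function. They use a linear OR model and require sparse limits for both fits. Their sparsity condition tightens as the basis grows.

For scalar parameters, one nuisance function may be arbitrary. See Athey et al. (2018), Wang and Shah (2024), Liu et al. (2023) and Gu et al. (2026). The term $\epsilon^4$ in (1) is familiar from this literature and from Cai and Guo (2017). Comparisons of experiments in nonparametric regression go back to Brown and Low (1996).

## 3 Methods

Write $\theta=(\theta_1,\theta_2,\theta_3)=(\gamma,\alpha_1,\alpha_0)$. We trim fitted values with fixed maps that have bounded first and second derivatives. The PS is mapped into $[c_0/2,1-c_0/2]$ and left unchanged on $[c_0,1-c_0]$. Each OR is mapped into $[-1,2]$ and left unchanged on $[0,1]$. Let $\varphi(O;\theta)$ be (2) with these values. It is bounded, and so are its first two derivatives in the indices $\theta_j^\top f$.

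Partition the range of $Z$ into $K$ cells with probabilities in $[c_0/K,C_0/K]$. On cell $k$, take a bounded number of uniformly bounded functions $\phi_{kl}$ that are orthonormal given the cell. Let $\Pi$ be the orthogonal projection onto their span over all cells.

In (D), each value is a cell and $\phi_{k1}=1$. In (C), we use $K=\lceil r^{-1/\nu}\rceil^d$ equal cubes and polynomials of degree at most $\lfloor\nu\rfloor$. In both settings,
$$\|\tau-\Pi\tau\|\le Cr,\qquad \epsilon^2\min\{1,\sqrt{KL}/n\}\asymp r^2.\tag{4}$$

### 3.1 Refitting the working models

Split the data into four equal folds, and let $\tilde E$ be the average over the fold in use. For a large constant $R$, put
$$\mathcal D=\{v\in\mathbb R^p:\|v\|_2\le R\epsilon,\ \|v\|_1\le R\sqrt s\,\epsilon\}.$$
For $j=1,2,3$, let $(D,U,\psi_j)$ be $(1,T,\operatorname{expit})$, $(T,Y,\psi)$ and $(1-T,Y,\psi)$ respectively. Let $\Psi_j'=\psi_j$. Each step below is carried out for every block $j$.

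**Step 1 (first fold).** Let $\hat\theta_j$ minimize
$$\tilde E[D\{\Psi_j(v^\top f)-Uv^\top f\}]+\lambda\|v\|_1$$
over $\|v\|_2\le C_0$, with $\lambda=8\sqrt{\log p/n}$.

**Step 2 (second fold).** Let $g_j$ be the gradient of $\varphi(O;\theta)$ in $\theta_j$ at $\hat\theta$. Put
$$q=\max\{1,\lfloor c_0n/(16K)\rfloor\},\qquad \kappa=\min(K,n^2/K).$$
Let $\mathcal I$ be the set of cells with at least $2q$ observations. For $k\in\mathcal I$, let $\hat\xi_{kl}$ and $\hat\xi'_{kl}$ be the averages of $\phi_{kl}(Z)g_j$ over the first $q$ and the next $q$ observations in the cell. Set
$$\hat A=\kappa^{-1}\sum_{k\in\mathcal I}\sum_l\hat\xi_{kl}\hat\xi_{kl}'^{\top},\qquad
\tilde A\in\operatorname*{argmin}_{A'\succeq0,\ \operatorname{tr}A'\le R}\ \sup_{v\in2\mathcal D}v^\top(\hat A-A')v.\tag{5}$$

**Step 3 (third fold).** For a unit vector $u$, choose weights $w_i$, depending only on the values of $(X,D)$ in this fold, such that
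$$\tilde E(w^2)\le R,\qquad \|\tilde E\{wD\psi_j'(\hat\theta_j^\top f)f\}-u\|_\infty\le R\sqrt{\log p/n}.\tag{6}$$
Put $\hat t(u)=\tilde E[wD\{U-\psi_j(\hat\theta_j^\top f)\}]$, or $\hat t(u)=0$ if (6) is infeasible. This is the debiasing device of Javanmard and Montanari (2014) and Athey et al. (2018).

With the spectral decomposition $\tilde A=\sum_i\lambda_iu_iu_i^\top$, define
$$\tilde\theta_j=\hat\theta_j+\tilde\delta_j,\qquad
\tilde\delta_j\in\operatorname*{argmin}_{v\in\mathcal D}\sum_i\lambda_i\{\hat t(u_i)-u_i^\top v\}^2.\tag{7}$$

### 3.2 Doubly robust inference by emulation

**Step 4 (fourth fold).** For $i=1,\dots,N$, let $k$ be the cell containing $Z_i$. Draw $Z_i'$ uniformly from that cell. Then draw $B_i\in\{-M,M\}$ with mean
$$\varphi(O_i;\tilde\theta)\sum_l\phi_{kl}(Z_i)\phi_{kl}(Z_i').$$
The *emulated sample* is $(Z_i',B_i)_{i\le N}$. The next result follows directly from Theorem 2.

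**Proposition 1 (Double robustness of arbitrary procedures).** *Suppose that Assumptions 1–2 in Section 4.2 hold in setting (D) or (C), and that $N=o(N^*)$. Apply any procedure to the emulated sample. The law of its output differs from its law under $Q_P^N$ by $o(1)$ in total variation, uniformly over $P$ and over procedures. In particular:*

*(i) confidence intervals and bands keep their asymptotic coverage;*

*(ii) tests keep their asymptotic size and power;*

*(iii) estimators keep their limit distributions and their rates in probability.*

The procedure may choose knots or bandwidths from the data, and no stability condition is needed. Only a lower bound $\nu$ on the smoothness enters the emulation. An adaptive procedure therefore still benefits from any additional smoothness of $\tau$.

### 3.3 A scalar covariate with unknown density

For $Z\in[0,1]$, we can use the discretization suggested by Wu et al. (2021), with $K=\lceil\sqrt n\rceil$ equal intervals and $\phi_{k1}=1$. Modify Step 4 by dividing the fourth fold in two. Take $Z_1',\dots,Z_N'$ from one half. Match each with the first unused unit of the other half in the same interval, and round that unit's pseudo-outcome. If no match is left, return an arbitrary sample.

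**Proposition 2 (Lipschitz curves).** *Suppose that Assumptions 1–2 hold, $Z$ has an unknown density with values in $[c_0,C_0]$, and $\tau$ is $C_0$-Lipschitz. If $s\log p=O(\sqrt n)$, the conclusions of Proposition 1 hold for every $N=o(n)$.*

## 4 Asymptotic properties

### 4.1 Heuristic discussion

Suppose that block $j$ is correctly specified and has estimation error $v$. In cell $k$, the leading bias of the pseudo-outcome is $\xi_k^\top v$, where $\xi_k$ is the mean of $g_j$ in that cell. Its mean square is $v^\top Av$, with $A=K^{-1}\sum_k\xi_k\xi_k^\top$.

Calibration tries to set every $\xi_k$ to zero. This gives $Kp$ equations in $p$ unknowns, the obstacle identified by Wu et al. (2021). We leave the $\xi_k$ as they are and change $v$.

The key fact is that $\operatorname{tr}A$ is bounded, however large $K$ and $p$ are. The coefficient along any one eigenvector of $A$ can be estimated with squared error $n^{-1}+\epsilon^4$. If $A$ were known, weighting these errors by the eigenvalues would give the same bound for $v^\top Av$.

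The $\xi_k$ themselves may be impossible to estimate, since a cell can contain very few observations. However, only the quadratic form on nearly sparse vectors is needed. Pairs of observations in a common cell estimate it, up to a constant factor, with error $\sqrt{KL}/n$ when $K\ge L$. Multiplying by $\|v\|_2^2\asymp\epsilon^2$ gives $r^2$. The constraint in (7) keeps the error nearly sparse. It also keeps the misspecified fit close to the point where the gradient was computed.

Finally, the law of a binary response is determined by its mean. Rounding thus converts a bound on the bias into a bound in total variation.

### 4.2 Theoretical analysis

**Assumption 1.**

(i) $0\le Y\le1$ and $c_0\le\pi^*(X)\le1-c_0$.

(ii) $\|f\|_\infty\le1$. For every unit vector $v$,
$$E(v^\top f)^2\ge c_0,\qquad E[\exp\{(v^\top f)^2/C_0\}\mid Z]\le2.$$

(iii) $0<\psi'\le1$ and $|\psi''|\le1$.

**Assumption 2.**

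(i) Either the PS model is correct, or both OR models are correct. Each true coefficient vector $\theta_j^*$ in that case has at most $s$ nonzero entries and Euclidean norm at most $C_0$.

(ii) $p\ge n$ and $L=o(n)$.

Let $\mathcal P$ contain all laws that satisfy these assumptions in the setting considered. Let $\mathcal C=\{1\}$ or $\{2,3\}$ index the correct blocks. Write $\delta_j=\theta_j^*-\hat\theta_j$, and let $\mathcal G$ be the event that $\delta_j\in\mathcal D$ for all $j\in\mathcal C$. With $\tilde\theta$ held fixed, define
$$b(z)=E\{\varphi(O;\tilde\theta)\mid Z=z\}-\tau(z).$$

**Theorem 1 (Bias after refitting).** *Under Assumptions 1–2, $P(\mathcal G)\to1$ uniformly. For any system of cells as in Section 3, on $\mathcal G$,*
$$E\big(\|\Pi b\|^2\mid\text{first fold}\big)\le C\big[n^{-1}+\epsilon^4+\epsilon^2\min\{1,\sqrt{KL}/n\}\big].$$

The integrated squared bias can therefore be of order $1/n$ even when $K>n$.

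**Theorem 2 (Emulation).** *Under Assumptions 1–2 in setting (D) or (C), and for $N\le n/4$, the emulated sample is within $C\sqrt{N/N^*}+o(1)$ of $Q_P^N$ in total variation, uniformly over $\mathcal P$.*

**Theorem 3 (Converse).** *Let $\psi=\operatorname{expit}$, $f(X)=V\in\{-1,1\}^p$, $p\ge n^4$ and $L=o(n)$. In setting (D) or (C), if $N/N^*\to\infty$, then*
$$\liminf_n\operatorname{def}(n,N)\ge1/2.$$
*More precisely, there are a finite subfamily of $\mathcal P$ and a zero–one loss, depending on $P$ only through $\tau$, with the following property. Some procedure based on the unconfounded sample has maximum risk $o(1)$ over the subfamily. Every procedure based on the observational sample has maximum risk at least $1/2-o(1)$.*

By (1), $N^*\asymp n$ holds exactly under the following conditions.

| Setting | Condition on $L=s\log p$ |
|---|---|
| $K$ subpopulations | $L\lesssim\min\{n^{1/2},(n^2/K)^{1/3}\}$ |
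| Hölder, $\nu\ge d$ | $L\lesssim n^{1/2}$ |
| Hölder, $d/4<\nu<d$ | $L\lesssim n^{2/3-d/(6\nu)}$ |
| Hölder, $\nu\le d/4$ | never |

If both models are correct and sparse, (3) bounds the bias of $\varphi(O;\hat\theta)$ by $C\epsilon^2$ at every $z$. Rounding alone then works for $N=o\{\min(n,\epsilon^{-4})\}$, without smoothness. Thus $r^2$ is a cost of allowing one model to be wrong. It also enters a standard testing problem.

**Theorem 4 (Testing homogeneity).** *In setting (C), under Assumptions 1–2, consider testing that $\tau$ is constant against $\|\tau-E\tau(Z)\|\ge a\rho$, where*
$$\rho^2=n^{-4\nu/(4\nu+d)}+1/N^*.$$

*(a) For every $\eta>0$ there are a constant $a$ and a test whose two maximum error probabilities sum to at most $\eta+o(1)$.*

*(b) Under the conditions on $\psi$, $f$ and $p$ in Theorem 3, there is a constant $a>0$ for which this sum is at least $1/2-o(1)$ for every test.*

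The last result concerns general structural models. Here the conversion may depend on the procedure and the loss, and the proof gives existence only.

**Theorem 5 (General structural models).** *Let $Z$ have a known law. Let $\mathcal F$ be a class of functions bounded by one, covered by $e^H$ sup-norm balls of radius $\eta$ with centers in $\mathcal F$. Let $\mathcal P_{\mathcal F}$ be a dominated family of laws satisfying Assumptions 1–2 with $\tau\in\mathcal F$. Let $\ell,\bar\ell$ be losses with values in $[0,1]$ such that $\ell(\cdot,\tau)\le\bar\ell(\cdot,\tau')$ whenever $\|\tau-\tau'\|_\infty\le\eta$.*

*For every procedure $\mathcal A$ based on an unconfounded sample of size $N\le n/4$, there is a procedure $\tilde{\mathcal A}$ based on the observational sample with*
$$\sup_{P\in\mathcal P_{\mathcal F}}E\ell(\tilde{\mathcal A},\tau)\le\sup_{\tau\in\mathcal F}E\bar\ell(\mathcal A,\tau)+C\Big[\frac Nn\big\{1+n\eta^2+\epsilon^2(H+L)\log n\big\}\Big]^{1/2}+o(1).$$

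Additive and single-index models with Lipschitz components, on a cube of any fixed dimension, have $H\lesssim1/\eta$. Take $\eta=n^{-1/2}$. The remainder then vanishes for every $N=o(n)$, provided that $L\log n=O(\sqrt n)$. For example, a uniformly valid confidence band yields a doubly robust one after widening by $n^{-1/2}$.

## 5 Discussion

The results give the order of the number of unconfounded observations that a study can replace when one of two sparse models is correct. They do not give efficiency constants. Rounding adds noise, and a vanishing error in Theorem 2 requires $N/N^*\to0$, although arbitrarily slowly. Assumption 1(ii) is stronger than a compatibility condition, and it supplies the trace bound. The method uses $s$, $c_0$ and $C_0$. We have not studied its finite-sample performance.

Problem (5) involves a sparse eigenvalue calculation. When $K\log p=o(n)$, there is a polynomial-time alternative. Soft-threshold $\hat\xi_{kl}$ at $R\sqrt{K\log p/n}$ to obtain $\tilde\xi_{kl}$, and use $\tilde A=K^{-1}\sum_{k,l}\tilde\xi_{kl}\tilde\xi_{kl}^\top$. Section S3 shows that $\|\Pi b\|^2=O_p(n^{-1}+K\epsilon^4)$ for this version, which is a weaker guarantee than Theorem 1.

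## Supplementary material: proofs

### S1 Estimation in a correct model

**Lemma S1.** *Let $j\in\mathcal C$.*

*(a) With probability tending to one uniformly, $\delta_j\in\mathcal D$.*

*(b) Given a first fold with $\delta_j\in\mathcal D$, every unit vector $u$ satisfies $E\{\hat t(u)-u^\top\delta_j\}^2\le C(n^{-1}+\epsilon^4)$.*

*Proof.* Drop the index $j$. By the Paley–Zygmund inequality, Chebyshev's inequality and overlap, there are $c,C_1$ such that
$$E\big[D\,1\{|\theta^\top f|\le C_1\}\min\{(v^\top f)^2,1\}\big]\ge c\tag{S1}$$
whenever $\|v\|_2=1$ and $\|\theta\|_2\le C_0$.

(a) We follow the argument of Negahban et al. (2012). Let $\mathcal B(v)$ be the remainder in the first-order expansion of the unpenalized loss at $\theta^*$. Since $\psi'$ is positive and continuous,
$$\mathcal B(v)\ge c\,\tilde E\big[D\,1\{|\theta^{*\top}f|\le C_1\}\min\{(v^\top f)^2,1\}\big].$$
By symmetrization and contraction, this average is within $O_p(\epsilon)$ of its mean, uniformly over unit $v$ with $\|v\|_1\le4\sqrt s$. Also, $\min(t^2y^2,1)\ge t^2\min(y^2,1)$ for $0\le t\le1$. With probability tending to one, (S1) therefore gives $\mathcal B(v)\ge c\|v\|_2^2$ whenever $\|v\|_1\le4\sqrt s\|v\|_2$ and $\|v\|_2\le1$.

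By Hoeffding's inequality, the gradient at $\theta^*$ has sup-norm at most $\lambda/2$, except with probability $2/p$. Let $S$ be the support of $\theta^*$. By convexity, each $\theta^*+v$ on the segment from $\theta^*$ to $\hat\theta$ then satisfies
$$0\le\mathcal B(v)\le\tfrac32\lambda\|v_S\|_1-\tfrac12\lambda\|v_{S^c}\|_1.$$
Hence $\|v\|_1\le4\sqrt s\|v\|_2$, and $\|v\|_2\le1$ implies $\|v\|_2\le C\epsilon$. Since $\epsilon\to0$, the last bound holds on the whole segment by continuity.

(b) By (S1), $\Sigma=E\{D\psi'(\hat\theta^\top f)ff^\top\}\succeq cI$. The weights $w=u^\top\Sigma^{-1}f$ are sub-Gaussian. By Bernstein's inequality and a union bound, they satisfy (6) except with probability $C/n$. Infeasibility thus contributes at most $C\epsilon^2/n$ to the mean squared error.

When (6) is feasible, $\hat t(u)-u^\top\delta$ is a sum of three terms.

* The noise term $\tilde E[wD\{U-\psi(\theta^{*\top}f)\}]$ is centered given the values of $(X,D)$. Its variance is at most $C/n$.
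* The imbalance term is at most $R\sqrt{\log p/n}\,\|\delta\|_1\le C\epsilon^2$.
* The Taylor remainder is at most $\{R\,\tilde E(\delta^\top f)^4\}^{1/2}$. Its second moment is at most $C\epsilon^4$. ∎

### S2 The quadratic form

**Lemma S2.** *Suppose that $KL\le n^2$, and condition on the first fold. For each block $j$, there is a function $\Gamma\ge0$ of the second fold such that*
$$\|\Pi E(g_j^\top v\mid Z)\|^2\le C(v^\top\tilde Av+\Gamma)\quad\text{for all }v\in2\mathcal D,$$
*and $E\Gamma\le C(n^{-1}+\epsilon^4+\epsilon^2\sqrt{KL}/n)$.*

*Proof.* Let $\xi_{kl}$ be the mean of $\phi_{kl}(Z)g_j$ given cell $k$. The vector $g_j$ is a bounded scalar times $f$. Assumption 1(ii) therefore gives $\|\xi_{kl}\|_2\le C$.

Let $\omega_k=P(k\in\mathcal I)$. Binomial tail bounds give
$$\omega_k\asymp\kappa/K,\qquad 1-\omega_k\le CK^2/n^2.$$
Indeed, if $K\le c_0n/16$, then $2q$ is at most half the expected count and $1-\omega_k\le e^{-cn/K}$. Otherwise $q=1$, and $\omega_k\asymp\min(1,n^2/K^2)$. The definitions of $q$ and $\kappa$ also give
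$$\frac1{q\sqrt\kappa}\asymp\frac{\sqrt K}n,\qquad \frac L{q\kappa}\le C\Big(\frac Ln+\frac{KL}{n^2}\Big)\le C\,\frac{L+\sqrt{KL}}n.\tag{S2}$$

Put $A=\kappa^{-1}\sum_{k,l}\omega_k\xi_{kl}\xi_{kl}^\top$. Then $\operatorname{tr}A\le C$ and $v^\top Av\asymp\|\Pi E(g_j^\top v\mid Z)\|^2$. It suffices to find $\Gamma$, with the stated mean, such that
$$|v^\top(\hat A-A)v|\le\tfrac12v^\top Av+\Gamma\quad\text{on }2\mathcal D.\tag{S3}$$
To see this, note that $3A/2$ is feasible in (5) for large $R$, with objective value at most $\Gamma$. Hence
$$\tfrac12v^\top Av\le v^\top\hat Av+\Gamma\le v^\top\tilde Av+2\Gamma.$$

We prove (S3) for one $l$ and then sum over $l$. Drop that index. Write $e_k=\hat\xi_k-\xi_k$, $e_k'=\hat\xi_k'-\xi_k$ and $A_{\mathcal I}=\kappa^{-1}\sum_{k\in\mathcal I}\xi_k\xi_k^\top$. Then
$$\hat A-A=(A_{\mathcal I}-A)+\kappa^{-1}\sum_{k\in\mathcal I}\big(e_ke_k'^\top+\xi_ke_k'^\top+e_k\xi_k^\top\big).$$

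*Selection of cells.* Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The indicators of $k\in\mathcal I$ thus have nonpositive covariances. The matrices $\xi_k\xi_k^\top$ have nonnegative inner products. Consequently $\Gamma_0=\|A_{\mathcal I}-A\|_F$ satisfies
$$E\Gamma_0^2\le C\kappa^{-2}\sum_k\omega_k(1-\omega_k)\le CK/n^2.$$

*The product of errors.* The set $\{\|v\|_2\le1,\|v\|_1\le\sqrt s\}$ lies in twice the convex hull of the $s$-sparse unit vectors (Plan and Vershynin, 2013). Taking a $1/2$-net on each support gives a set $\mathcal N$ of unit vectors with
$$\log|\mathcal N|\le CL,\qquad 2\mathcal D\subset C\epsilon\operatorname{conv}\mathcal N.$$
Given the cell labels, the $e_k,e_k'$ are independent and centered. Their projections on unit vectors have sub-Gaussian norm at most $C/\sqrt q$. Put
$$\Gamma_1=\max_{u,u'\in\mathcal N}\Big|\kappa^{-1}\sum_{k\in\mathcal I}(e_k^\top u)(e_k'^\top u')\Big|.$$
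Bernstein's inequality, a union bound, $E|\mathcal I|\le C\kappa$ and (S2) yield
$$E\Gamma_1\le C\,\frac{\sqrt{\kappa L}+L}{q\kappa}\le C\,\frac{L+\sqrt{KL}}n.$$
By bilinearity, this term contributes at most $C\epsilon^2\Gamma_1$ to the left side of (S3).

*The cross terms.* Let $S=A_{\mathcal I}+I/L$, and let $F$ have columns $\kappa^{-1}S^{-1/2}\xi_k$ for $k\in\mathcal I$. Then
$$\|F\|_{\rm op}^2\le1/\kappa,\qquad \|F\|_F^2\le L\operatorname{tr}(A_{\mathcal I})/\kappa.$$
We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $y$ has independent centered coordinates with sub-Gaussian norm at most $\sigma$, then
$$P\big\{\|Fy\|_2^2>C\sigma^2(\|F\|_F^2+t\|F\|_{\rm op}^2)\big\}\le2e^{-t}.$$
Apply it, given the labels, to $y(u)=\{(e_k+e_k')^\top u\}_{k\in\mathcal I}$. Then $\Gamma_2=\max_{u\in\mathcal N}\|Fy(u)\|_2^2$ has $E\Gamma_2\le CL/(q\kappa)$.

For $v\in2\mathcal D$, the cross terms equal $(S^{1/2}v)^\top Fy(v)$. Their absolute value is at most
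$$\tfrac12v^\top Sv+C\epsilon^2\Gamma_2\le\tfrac12v^\top Av+C\epsilon^2(\Gamma_0+L^{-1}+\Gamma_2).$$
Thus (S3) holds with $\Gamma=C\epsilon^2(L^{-1}+\Gamma_0+\Gamma_1+\Gamma_2)$. Since $\epsilon^2/L=1/n$, its mean has the stated order. ∎

### S3 Proofs of Theorems 1–2 and Proposition 2

*Proof of Theorem 1.* Lemma S1(a) gives $P(\mathcal G)\to1$. Work on $\mathcal G$. Let $\theta^\dagger$ equal $\theta^*$ in the correct blocks and $\tilde\theta$ in the others. By (3), $E\{\varphi(O;\theta^\dagger)\mid Z\}=\tau(Z)$.

Every block of $\tilde\theta$ and $\theta^\dagger$ is within $R\epsilon$ of the corresponding block of $\hat\theta$. Taylor's theorem and the conditional second-moment bound on $f$ give
$$\Big|b(Z)-\sum_{j\in\mathcal C}E(g_j^\top v_j\mid Z)\Big|\le C\epsilon^2,\qquad v_j=\tilde\delta_j-\delta_j\in2\mathcal D.\tag{S4}$$
In particular $|b|\le C\epsilon$, which settles the case $KL>n^2$.

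Since $\delta_j$ is feasible in (7),
$$v_j^\top\tilde Av_j\le4\sum_i\lambda_i\{\hat t(u_i)-u_i^\top\delta_j\}^2.$$
The pairs $(\lambda_i,u_i)$ are independent of the third fold, and $\sum_i\lambda_i\le R$. By Lemma S1(b), the right side has mean at most $C(n^{-1}+\epsilon^4)$. Combining this with (S4) and Lemma S2 proves the theorem. ∎

*The variant in Section 5.* With probability tending to one, all cells are in $\mathcal I$ and every coordinate error of $\hat\xi_{kl}$ is below the threshold. Then $\|\tilde\xi_{kl}\|_2\le\|\xi_{kl}\|_2$, so $\operatorname{tr}\tilde A\le C$. Also $\{(\tilde\xi_{kl}-\xi_{kl})^\top v\}^2\le CK\epsilon^4$ on $2\mathcal D$. These bounds replace Lemma S2 in the preceding proof.

*Proof of Theorem 2.* Given the first three folds, the pairs $(Z_i',B_i)$ are independent and identically distributed. Each $Z_i'$ has the law of $Z$, and $E(B_i\mid Z_i')=\Pi(\tau+b)(Z_i')$.

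For laws on $\{-M,M\}$ with means $x$ and $y$, the chi-squared divergence is $(x-y)^2/(M^2-y^2)$. It bounds the Kullback–Leibler divergence. Since $|\tau|\le1$ and $M\ge2$, Pinsker's inequality bounds the conditional total variation distance by
$$\sqrt N\,(\|\Pi b\|+\|\tau-\Pi\tau\|).$$
Average over the first three folds, and apply Theorem 1 and (4). ∎

*Proof of Proposition 2.* By binomial tail bounds, with probability tending to one every interval has at least $c\sqrt n$ available units and $o(\sqrt n)$ requests. The output then coincides with the one obtained from an unlimited independent supply in each interval. Given the first three folds, that output is an independent sample with regression function $\Pi(\tau+b)$. Theorem 1 bounds the mean of $\|\Pi b\|^2$ on $\mathcal G$ by $C/n$, and $\|\tau-\Pi\tau\|^2\le C/n$. The proof of Theorem 2 now applies. ∎

### S4 Proof of Theorem 3

The construction combines a sparse mixture, as in Cai and Guo (2017), with random signs across cells, as in Ingster and Suslina (2003). The scale $\sqrt{KL}$ is that of sparse principal component detection (Berthet and Rigollet, 2013).

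**A family of laws.** Take $Z$ uniform. For $K'\le K$, choose disjointly supported functions $\chi_1,\dots,\chi_{K'}$ with
$$|\chi_k|\le1,\qquad E\chi_k^2=c_\chi/K',\qquad c\le c_\chi\le1.$$
In (D), use indicators of groups of $\lfloor K/K'\rfloor$ values. In (C), take $K'$ to be a $d$th power and use rescaled copies of a smooth bump with integral zero. For $u\in\{-1,1\}^{K'}$, put $x_u=\sum_ku_k\chi_k$.

Under $P_0$, let $Z,V,T,Y$ be independent and uniform, with $Y\in\{0,1\}$. For a set $S$ of $s$ coordinates, let $W_S=s^{-1/2}\sum_{j\in S}V_j$. Define $P_{S,u}$ by the following density relative to $P_0$:
$$1+T(2Y-1)\tanh(c_1\epsilon W_S)+(1-T)\,\zeta\,x_u(Z)\operatorname{sgn}(W_S).$$
Here $c_1\le1/4$ is a small constant, $\operatorname{sgn}(0)=0$, and
$$\zeta^2=c_1^2\min\{1,\max(L,\sqrt{K'L})/n\}.$$

Under this law, $m_1^*=\operatorname{expit}(2c_1\epsilon W_S)$ and $m_0^*=1/2$, so both OR models are correct. The PS lies in $[2/5,2/3]$. The density of $V$ given $Z$, relative to the uniform law, is $1+\zeta x_u(Z)\operatorname{sgn}(W_S)/2\in[3/4,5/4]$. Assumptions 1–2 therefore hold. Moreover,
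$$\tau=\Delta x_u,\qquad \Delta=\tfrac14\zeta E_0\tanh(c_1\epsilon|W_S|)\asymp c_1\epsilon\zeta.$$

**Second moments.** Draw $(S,u)$ and $(S',u')$ independently and uniformly, and put $J=|S\cap S'|$. Let $h$ be an odd function, and let $\hat h_i$ be the common Walsh coefficient of order $i$ of $h(W_S)$. Since $\binom Ji\le(J/s)\binom si$ for $i\ge1$,
$$0\le E_0\{h(W_S)h(W_{S'})\}=\sum_{i\ge1}\binom Ji\hat h_i^2\le\frac Js\,E_0h(W_S)^2.$$

Let $\mathcal L_{S,u}=dP_{S,u}^n/dP_0^n$ and $\Lambda=E_0(\mathcal L_{S,u}\mathcal L_{S',u'})$. It follows that $\Lambda=1$ when $J=0$. In general,
$$\Lambda^2\le\exp\{c_1^2J\log p+y\,u^\top u'/K'\},$$
where $y$ depends only on $J$ and $0\le y\le n\zeta^2J/s$. Averaging over the signs gives
$$E(\Lambda^2\mid J)\le\exp\{c_1^2J\log p+\min(y,y^2/K')\}\le p^{2c_1^2J}\le p^{J/4}.$$
For the middle inequality, use $y$ when $K'\le L$. Otherwise use $y^2/K'$ and $J\le s$.

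We have $P(J\ge i)\le(s^2/p)^i$. If $K'\le Cn^2/L$, then $K's^2\le Cn^3$, and so
$$K'\sum_{i\ge1}P(J=i)\,\{E(\Lambda^2\mid J=i)\}^{1/2}\le CK's^2p^{-7/8}\to0.\tag{S5}$$
The first consequence is that $E\Lambda\to1$. Hence
$$\operatorname{TV}\big(E_{S,u}P_{S,u}^n,\ P_0^n\big)\to0.\tag{S6}$$

For the second consequence, let $\hat a\in\mathbb R^{K'}$ be any unit vector computed from the observational data, possibly with randomization. Under the mixture, the Cauchy–Schwarz inequality gives
$$\begin{aligned}
E(\hat a^\top u)^2-1&=E_0\big\langle\hat a\hat a^\top,\ E_{S,u}\{(uu^\top-I)\mathcal L_{S,u}\}\big\rangle\\
&\le\big(E[\{(u^\top u')^2-K'\}\Lambda]\big)^{1/2}.
\end{aligned}$$
The factor $(u^\top u')^2-K'$ is independent of $J$, has mean zero, and has standard deviation at most $\sqrt2K'$. The event $J=0$ thus contributes zero. The rest tends to zero by (S5). Therefore
$$E(\hat a^\top u)^2\le1+o(1).\tag{S7}$$

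**The decision problems.** For each $n$, choose the problem according to the largest term in (1). From an unconfounded sample, form $G=(G_k)$ with $G_k=\sum_{i\le N}B_i\chi_k(Z_i)$. If $\tau=\Delta x_u$, then
$$E(u^\top G)=c_\chi N\Delta,\qquad \operatorname{var}(u^\top G)\le NM^2,\qquad E\|G\|_2^2\le NM^2+N^2\Delta^2/K'.\tag{S8}$$

*Case 1: $1/n$ is largest.* Then $N/n\to\infty$. Compare $P_0$ with the law in which $m_1^*$ is raised by $(nN)^{-1/4}$. The PS model is correct for both. The two observational laws merge in total variation, whereas the mean of the $B_i$ distinguishes them consistently.

*Case 2: $\epsilon^4$ is largest.* Take $K'=1$, so that $\Delta\asymp\epsilon^2\to0$ and $N\Delta^2\to\infty$. The statistic $|G_1|$ consistently tests $\tau=0$ against $\tau=\pm\Delta\chi_1$. By (S6), every observational test has maximum error at least $1/2-o(1)$.

*Case 3: $r^2$ is largest.* By (4), $K\gtrsim L$. Take $K'\asymp\min(K,n^2/L)$, so that $K'\to\infty$ and $\Delta\asymp c_1^2r$. In (C), the Hölder norm of $\tau$ is at most $C\Delta K^{\nu/d}\le Cc_1^2$. The laws thus belong to $\mathcal P$ for small $c_1$.

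Put $t_n=\min(N\Delta^2,K')^{1/4}\to\infty$. The action is a unit vector $\hat a$, and the loss is $1\{\hat a^\top u<t_n\}$. This loss depends on $P$ only through $\tau$. By (S8), the rule $\hat a=G/\|G\|_2$ has risk tending to zero uniformly. By (S7) and Markov's inequality, every observational rule has average risk tending to one.

In each case, applying the successful rule after a transformation $\mathcal K$ gives an observational rule. Hence $\operatorname{def}(n,N)\ge1/2-o(1)$. ∎

### S5 Proof of Theorem 4

(a) Run Steps 1–3 with $K=\lceil\rho^{-1/\nu}\rceil^d$ cubes. Since $\rho\ge r$, Theorem 1 and (4) give $\|\Pi b\|=O_p(\rho)$. Also $\|\tau-\Pi\tau\|\le C\rho$ and $\sqrt K/n\le C\rho^2$.

Let $\Pi_0$ be $\Pi$ minus the projection onto constants, and let $k_0$ be its kernel. Let $\hat U$ be the average of
$$\varphi(O_i;\tilde\theta)\varphi(O_{i'};\tilde\theta)k_0(Z_i,Z_{i'})$$
over distinct pairs in the fourth fold. Given the other folds, its mean is $\mu=\|\Pi_0(\tau+b)\|^2$. By the Hoeffding decomposition, its variance is at most $C(\mu/n+K/n^2)$.

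Under the null, $\mu=O_p(\rho^2)$. Under the alternative, $\sqrt\mu\ge(a-C)\rho-\|\Pi b\|$. By Chebyshev's inequality, rejecting when $\hat U>a^2\rho^2/4$ has the required errors for large $a$.

(b) The bumps have mean zero, so $\|\tau-E\tau(Z)\|\asymp\Delta$ in the families of Section S4. If $\epsilon^4$ or $r^2$ is the largest term of $\rho^2$, apply (S6) to the family of Case 2 or Case 3.

Otherwise, take $K'\asymp n^{2d/(4\nu+d)}$ bumps and $\Delta=c_1K'^{-\nu/d}$. Modify $P_0$ by setting $m_1^*=1/2+\Delta x_u(Z)$. The PS model is correct, and $\tau$ lies in the Hölder ball for small $c_1$. The mixture likelihood ratio has second moment
$$E(1+2c_\chi\Delta^2u^\top u'/K')^n\le\exp(2n^2\Delta^4/K')\le\exp(Cc_1^4).$$
For small $c_1$, the mixture is within $1/2$ of $P_0^n$ in total variation. ∎

### S6 Proof of Theorem 5

The proof uses the chain-rule bound on cumulative Bayes prediction error, as in Yang and Barron (1999).

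**Reduction to a prior.** Consider rules that select $N$ indices, assign responses $B_i\in\{-M,M\}$, and apply $\mathcal A$ to the pairs $(Z_i,B_i)$. There are finitely many such choices, and the family is dominated. The randomized rules therefore form a convex weak-star compact set, on which each risk is affine and continuous. By the minimax theorem (Sion, 1958), it suffices to bound the Bayes risk for every finitely supported prior on $\mathcal P_{\mathcal F}$.

Compute $\hat\theta$ from the first fold. Condition the joint law of $P$ and the data on $\mathcal G$. This changes any risk by $o(1)$. The remaining observations are still independent draws from $P$, given $P$ and the first fold. All expectations below refer to this joint law.

Let $\Xi$ indicate the correct model. Let $\Theta$ consist of $\Xi$, the true coefficients rounded to multiples of $n^{-2}$, and a center $\tau^\circ$ within $\eta$ of $\tau$. The entropies of $\Xi$ and $\Theta$ are at most $\log2$ and $H+CL$.

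**The rule.** For an observation $i$ outside the first fold, let $\mathcal H_i$ contain all earlier observations. Define
$$\pi_i=P(T_i=1\mid X_i,\mathcal H_i),\qquad m_{ti}=E(Y_i\mid T_i=t,X_i,\mathcal H_i).$$
Draw $B_i$ with mean (2), evaluated at these predictions. A superscript $\Theta$ or $\Xi$ will denote additional conditioning on that variable.

Write $I_i(\Theta)=I(\Theta;O_i\mid\mathcal H_i)$ for the conditional mutual information. Pinsker's inequality, overlap and the chain rule give
$$E\Big\{(\pi_i^\Theta-\pi_i)^2+\sum_t(m_{ti}^\Theta-m_{ti})^2\Big\}\le CI_i(\Theta),\qquad \sum_iI_i(\Theta)\le H+CL.\tag{S9}$$
The same bounds hold for $\Xi$, with sum at most $\log2$.

**Its bias.** Given $\Theta$, either $\pi^*$ or both $m_t^*$ are determined to within $1/n$. Since $m_{ti}^\Theta$ is a propensity-weighted conditional mean of $m_t^*(X_i)$,
$$m_{ti}^\Theta=E\{m_t^*(X_i)\mid X_i,\mathcal H_i,\Theta\}+O(1/n).$$
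Put $\beta_i=E(B_i\mid Z_i,\mathcal H_i,\Theta)-\tau^\circ(Z_i)$. Applying (3) given $(\mathcal H_i,\Theta)$, and then Jensen's inequality, yields
$$E\beta_i^2\le C(\eta^2+n^{-2})+C\sum_tE\{(\pi_i^\Theta-\pi_i)^2(m_{ti}^\Theta-m_{ti})^2\}.$$

In each product, both factors are at most one, and one of them belongs to the correct model. Write that factor as $(x_i^\Theta-x_i)^2$, and let $j$ be its block. Both $x_i^\Theta$ and $x_i^\Xi$ differ from $\psi_j\{\hat\theta_j^\top f(X_i)\}$ by at most $C$ times a conditional mean of $|\delta_j^\top f(X_i)|$. By Jensen's inequality and Assumption 1(ii),
$$|x_i^\Theta-x_i^\Xi|\le C\epsilon\sqrt{\log n}$$
except with probability $1/n$. Split $x_i^\Theta-x_i$ at $x_i^\Xi$ and use (S9). This gives
$$E\beta_i^2\le C\{\eta^2+n^{-1}+I_i(\Xi)+\epsilon^2(\log n)I_i(\Theta)\}.$$

Select the $N$ indices with the smallest $E\beta_i^2$. The sum of these values is at most
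$$C(N/n)\{1+n\eta^2+\epsilon^2(H+L)\log n\}.$$
Each $Z_i$ is independent of $(\mathcal H_i,\Theta)$ and has the known law. Given $\Theta$, compare the selected pairs with an unconfounded sample with regression function $\tau^\circ$. By the chain rule and Jensen's inequality, the expected Kullback–Leibler divergence is at most this sum. Pinsker's inequality and $\ell(\cdot,\tau)\le\bar\ell(\cdot,\tau^\circ)$ give the required bound on the Bayes risk. ∎
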